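# How Often Must a Node Speak? The Message Cost of Asynchronous Neural Networks on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In asynchronous message passing (AMP), a node reacts to single messages and may stay silent. This paper asks whether silence saves anything: how many messages does AMP need to reproduce a graph neural network with $L\le n$ layers on $n$ nodes? The known simulation spends $\Theta(L)$ messages per node. We show that the answer is governed by the ratio $\rho$ between the longest and the shortest message delay. We prove that (i) every simulation needs $\Omega(\min\{L,\rho+\log n\})$ messages per node, even with messages of unlimited size and a virtual node, so the known simulation is optimal under arbitrary delays; (ii) with a virtual node, this bound is tight up to a factor $O(\log^2 n)$ for every $\rho$; and (iii) with independent random delays, $\Theta(1)$ expected messages per node are necessary and sufficient at every depth.

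## 1 Introduction

In a synchronous graph neural network (GNN), every node speaks in every layer. Faber and Wattenhofer [8, 9] proposed AMP as an alternative. One node starts the computation. After that, a node acts only when a message reaches it, and then decides whether to send a message to its neighbors.

Much of the appeal of this model is that nodes with nothing to report can keep quiet. Indeed, the expressiveness experiments in [8] allow only $5n$ messages per run. The theory in [8] does not use this freedom. It shows that AMP can simulate a GNN by means of a synchronizer, in which every node again speaks in every layer.

There is reason to expect large savings. A GNN computes nothing beyond the Weisfeiler-Leman (1-WL) colors of the nodes. A centralized algorithm finds the stable color classes while using each node as a sender only $O(\log n)$ times, however many layers the refinement takes. We determine when AMP can do something similar.

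| Delays | Graphs | Messages per node |
|---|---|---|
| in $[1,\rho]$ with $\rho\ge L$ | all connected graphs | $\Theta(L)$ |
| in $[1,\rho]$ | with a virtual node | $\Omega(\min\{L,\rho+\log n\})$ and $O(\min\{L,\rho\log^2 n\})$ |
| constant | with a virtual and a marked node | $\Theta(\min\{L,\log n\})$ |
| independent, uniform in $[0,1]$ | all connected graphs | $\Theta(1)$ in expectation |

*Table 1: The cost of simulating $L\le n$ layers, as the total number of messages divided by $n$.*

The paper has three results.

- **Uncertain delays force nodes to speak** (Section 4.1). A GNN of width two with weights in $\{0,\pm1\}$ already requires $\Omega(\min\{L,\rho\})$ messages per node. For $L=n$ and arbitrary delays, this means $\Omega(n^2)$ messages and $\Omega(n^3)$ state updates on graphs of diameter two.
- **Bounded delays make silence informative** (Sections 4.2 and 4.3). With a virtual node, AMP simulates any depth with $O(\rho\log^2 n)$ messages per node. A logarithmic cost remains even when $\rho=1$.
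- **Random delays make depth free** (Section 4.4). AMP then reconstructs any connected graph with $O(n)$ expected messages.

## 2 Related Work

**Selective communication in GNNs.** The simulation in [8] adapts Awerbuch's $\alpha$ synchronizer [4]. Flood and Echo Nets [15] simulate a GNN without increasing its number of messages, and save messages on particular tasks. PushNet [7] and Cooperative GNNs [10] also let only some nodes send. We know of no earlier result in these models that lowers the cost of simulating an arbitrary GNN, or shows that it cannot be lowered.

**Resources for 1-WL.** GNNs match the 1-WL test [16, 20], and recurrent GNNs do so uniformly over all graph sizes [18]. Lower bounds such as [1, 14] concern depth, width and message length. We leave message length and local computation unrestricted and count how often nodes speak.

**Color refinement.** Fast centralized algorithms use Hopcroft's rule of skipping the largest part of a split class [12, 17]. We borrow this rule. The new difficulty is that a node must decide whether it is in a small part before anyone has counted the parts. Berkholz, Bonsma and Grohe [6] prove an $\Omega((m+n)\log n)$ lower bound for partition refinement algorithms on graphs with $m$ edges. Our logarithmic lower bound borrows their idea of repeatedly halving a set of bit strings, but applies to arbitrary programs.

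**Anonymous networks.** Arguments that keep nodes in equal states go back to Angluin [2]. Hella et al. [11] classify models without port numbers. The closest precedent for our separation is due to Attiya, Snir and Warmuth [3]. Computing on an anonymous ring takes $\Theta(n^2)$ messages asynchronously and $\Theta(n\log n)$ synchronously. Their lower bounds depend on the absence of a leader, whereas AMP has one in its start node. A leader together with port numbers allows the whole graph to be collected with $O(m)$ point-to-point messages. With identifiers there are also synchronizers of polylogarithmic overhead [5].

These results leave open whether a leader rescues anonymous nodes that can only broadcast. We show that under arbitrary delays it does not, even if it is adjacent to every node.

## 3 The Asynchronous Model and Its Cost

**Programs.** Graphs are simple and connected, and have node features and a start node $r$. All nodes run the same deterministic program. The initial state of a node may depend on its feature, its degree and the number of nodes. On receiving a message, a node updates its state and emits at most one message. One *copy* of that message goes to each neighbor, with no indication of the sender. Nodes have no clocks and act at no other time.

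At time $0$, node $r$ receives a special origin message. A run *ends* when no copy is in transit. Outputs are then read from the states, so nodes need not detect termination. States, messages and update functions are arbitrary, and the program may depend on $L$ and $\rho$.

**Delays.** In the *ratio-$\rho$ model*, an adversary gives each copy a delay in $[1,\rho]$. Constant delays are the case $\rho=1$, and arbitrary delays the case $\rho=\infty$. In the *random model*, as in [8], the delays of the copies are independent and uniform in $[0,1]$.

Copies that reach a node simultaneously are processed one at a time. Our upper bounds hold for every such order. Our lower bounds hold when ties are broken by a fixed order on message contents, a rule that reveals no node numbering.

**The task.** Let $c_0(v)$ be the feature of $v$, and let
$$c_{t+1}(v)=\big(c_t(v),\{\!\{c_t(u):u\sim v\}\!\}\big).$$
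The embedding of $v$ in an $L$-layer message passing GNN is a function of $c_L(v)$. On graphs of bounded size with finitely many features, some GNN embedding also determines $c_L(v)$ [16, 20].

A program *simulates $L$ layers* if every node $v$ outputs $c_L(v)$ in every run that ends. Its *cost* is the largest number of emitted messages over all runs on graphs with at most $n$ nodes. In the random model, we take the expectation over the delays and the worst case over the graphs. Throughout, $1\le L\le n$.

A graph *has a virtual node* if $r$ is adjacent to all other nodes. It *has a marked node* if exactly one node carries a reserved feature, and that node is not $r$.

We start with two baselines.

**Lemma 3.1.** *For any delays, $nL$ messages suffice.*

*Proof.* Node $v$ can compute $c_{t+1}(v)$ once it knows $c_t(v)$ and has received $\deg(v)$ colors with index $t$. After each receipt, it emits in one message all pairs $(t,c_t(v))$ with $t<L$ that it knows and has not sent yet, if there are any. Every node wakes up because the graph is connected. By induction on $t$, every node learns $c_t$ for all $t\le L$. ∎

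**Lemma 3.2.** *In each delay model, $\lfloor (n-2)/2\rfloor$ messages are necessary, even with a virtual and a marked node.*

*Proof.* Take a star with center $r$, one marked leaf, and $\lfloor (n-2)/2\rfloor$ leaves of each of the features $0$ and $1$. Suppose a run ends in which a $0$-leaf $u$ and a $1$-leaf $w$ are both silent. Change the feature of $u$ to $1$, and deliver its copies exactly like those of $w$. Then $u$ is still silent, so $r$ gives the same output although $c_1(r)$ has changed. Hence all leaves of one feature must speak. ∎

## 4 Message Complexity of AMP

### 4.1 AMP with arbitrary delays cannot beat the synchronizer

The idea is to hide a signal by cancellation. Most nodes hear equally many positive and negative messages and have nothing to report. A node that hears only one sign may be an exception that the start node needs to know about. However, it may also be an ordinary node whose other messages are late. The adversary uses this doubt again and again to make a constant fraction of the nodes speak.

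As in [8], an *sGIN* is a GNN whose layers have the form $h_{t+1}(v)=\mathrm{ReLU}\big(W_t\sum_{u\sim v}h_t(u)\big)$.

**Theorem 4.1.** *Let $K\ge2$ and $q\ge1$ be integers, and let $n=16qK+1$, $L\ge K+1$ and $\rho\ge4K+1$. There is an $L$-layer sGIN of width two, with weights in $\{0,\pm1\}$, for which the following holds. Suppose a program makes $r$ output its own embedding in every run that ends, on every $n$-node graph with a virtual node, in the ratio-$\rho$ model. Then it has a run with at least*
$$\frac{n-1}{4}\left\lfloor \frac K2\right\rfloor$$
*messages, on a graph of minimum degree at least $n/4$.*

**The graphs.** Besides the virtual node $r$, there are $4K$ *gadgets*. Gadget $g$ consists of the $4q$ nodes $(g,\sigma,\beta,z)$, with a sign $\sigma\in\{+1,-1\}$, a bit $\beta\in\{0,1\}$ and an index $z\in\{1,\dots,q\}$.

A graph is specified by numbers $a_0=2$ and $a_1,\dots,a_K\in\{0,1,2\}$. We put $a_i$ gadgets on *level* $i$, and the remaining gadgets have no level. Two gadgets are *wired* if they lie on consecutive levels.

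There are no edges inside a gadget. Nodes of wired gadgets are adjacent when their signs agree. Nodes of distinct unwired gadgets are adjacent when their bits agree. Thus a node has

- $2q$ neighbors, all of its own sign, in each gadget wired to its own, and
- $q$ neighbors of each sign in each other gadget except its own.

Every node other than $r$ has degree $2q(4K-1)+1\ge n/4$. On level $0$, positive nodes have feature $(1,0)$ and negative nodes have feature $(0,1)$. All other nodes have feature $(0,0)$.

Let $\mathcal G_j$ be the family of these graphs with $a_0=\dots=a_j=2$, and let $G^*$ be the graph in $\mathcal G_K$. The expensive run will take place on $G^*$. For $1\le j<K$ we also need two graphs in $\mathcal G_{j-1}$:

- $A_j$ has $a_j=1$ and no gadgets on later levels;
- $A'_j$ has $a_j=a_{j+1}=1$ and no gadgets on later levels.

**The network.** The first $L-1$ layers map the neighbor sum $(y_1,y_2)$ to $\mathrm{ReLU}(y_1-y_2,\;y_2-y_1)$. The last layer uses the identity matrix.

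**Lemma 4.2.** *For $1\le j<K$, the embedding of $r$ differs between $A_j$ and $A'_j$.*

*Proof.* For $t\le L-1$, let $s_t(v)$ be the first coordinate of $h_t(v)$ minus the second. Then $h_t=(\max\{s_t,0\},\max\{-s_t,0\})$, and each of the first $L-1$ layers replaces $s$ by its sum over the neighbors.

Let $w_t(g)$ count the walks of length $t$ along wires from level $0$ to gadget $g$. Contributions from unwired gadgets cancel, so by induction
$$s_t(r)=0,\qquad s_t(g,\sigma,\beta,z)=\sigma\,(2q)^t\,w_t(g).$$
The first coordinate of $h_L(r)$ is therefore $(2q)^L\sum_g w_{L-1}(g)$. The graph $A'_j$ has all wires of $A_j$ and one more. Since $L-1\ge j+1$, some counted walk uses the extra wire, so the sum is strictly larger in $A'_j$. ∎

**Classes.** Let $X_i^\sigma$ be the set of nodes of sign $\sigma$ on level $i$. Let $U_j$ consist of all nodes other than $r$ outside levels $0,\dots,j$. The *$j$-classes* are $\{r\}$, the sets $X_i^\sigma$ with $i\le j$, and $U_j$. The neighbor counts above give two facts. In both, the number is also the same for all graphs of $\mathcal G_j$.

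- **(N1)** The number of neighbors that a node has in $\{r\}$, in $U_j$, or in a set $X_i^\sigma$ with $i<j$ depends only on its $j$-class.
- **(N2)** The number of neighbors that a node has in $X_j^\sigma$ depends only on its $(j+1)$-class.

In $G^*$ we have $|X_i^\sigma|=4q$ and $|U_j|\ge4q(2K-2)\ge4qK$ for all $i,j\le K$.

**Schedules.** We run the program on many graphs side by side, in rounds at times $1,2,\dots$ Each round delivers some of the copies that were waiting before it. The runs are *$j$-uniform on a family* if the state of a node, and the multiset of copies waiting for it, depend only on its $j$-class and not on the graph in the family. After time $0$, the runs are $0$-uniform on $\mathcal G_0$.

The schedule $\mathrm{Flush}(j)$ lasts $2K$ rounds. Each round delivers all waiting copies, except those that level $j$ has emitted during this flush.

**Lemma 4.3.** *Let $j<K$, and suppose the runs are $j$-uniform on $\mathcal G_j$. During $\mathrm{Flush}(j)$, states and emitted messages depend only on the $j$-class, across all of $\mathcal G_j$. Afterwards the runs are $(j+1)$-uniform on $\mathcal G_j$.*

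*Proof.* For the first round, the claim follows from uniformity and the rule for ties. Each later round delivers exactly what the nodes outside level $j$ emitted in the previous round. By (N1), nodes of one $j$-class again receive equal multisets.

At the end, two kinds of copies are waiting: those emitted outside level $j$ in the last round, and those held back from level $j$. By (N1) and (N2), their multiset at a node depends only on its $(j+1)$-class. ∎

*Proof of Theorem 4.1.* We execute one *stage* for each odd $j<K$. It starts with runs that are $(j-1)$-uniform on $\mathcal G_{j-1}$ and ends with runs that are $(j+1)$-uniform on $\mathcal G_{j+1}$. We show that each stage costs at least $4qK=(n-1)/4$ messages on $G^*$.

We first record a way to charge for a long exchange. Consider $2K$ rounds, each of which delivers all waiting copies of some *eligible* kind. Call these rounds *busy* if eligible copies are still waiting after the last one. Then some node emits in every round. If $r$ emits in a round after the first, it is reacting to a copy that another node emitted in the previous round. So nodes other than $r$ emit in at least $K$ of the rounds. If nodes of one $j$-class act alike, busy rounds therefore cost at least $4qK$ messages on $G^*$.

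*Step 1.* Run $\mathrm{Flush}(j-1)$. By Lemma 4.3, the runs are now $j$-uniform on $\mathcal G_{j-1}$, and hence on
$$\mathcal F=\mathcal G_j\cup\{A_j,A'_j\}.$$

*Step 2.* Run $\mathrm{Flush}(j)$ on $\mathcal F$. If on $G^*$ the flush is busy, or the nodes of $U_j$ emit, end the stage. It has the required cost, and Lemma 4.3 gives the required uniformity.

Otherwise, every round after the first delivers only copies from $r$ and from levels below $j$. The number of neighbors in each of those classes depends only on the $j$-class throughout $\mathcal F$, by (N1) and (N2) for $j-1$. By induction over the rounds, $A_j$ and $A'_j$ therefore evolve class by class like $G^*$. In particular, $U_j$ is silent there too. Across $\mathcal F$, states now depend only on the $j$-class, and all waiting copies come from level $j$.

*Step 3.* In each graph of $\mathcal F$, choose one gadget $g$ on level $j$. For $2K$ rounds, deliver exactly the following copies:

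- those from $r$ or a level below $j$ to a node outside $U_j$;
- those from $g$ to $r$ or a level below $j$.

Node $r$ and the levels below $j$ hear one gadget of level $j$, whether or not a second one exists. The nodes on level $j$ hear only $r$ and the lower levels. The nodes of $U_j$ hear nothing. So states and emitted messages continue to depend only on the $j$-class, across all of $\mathcal F$.

Let $\lambda^\sigma$ be the multiset of messages that a node of $X_j^\sigma$ has emitted since Step 2 began. Let $\nu$ be the multiset of copies from $r$ and the levels below $j$ that are waiting for a node of $U_j$. On $\mathcal G_j$, the waiting copies are now as follows.

- A node of $U_{j+1}$ waits for $\nu+2q\lambda^++2q\lambda^-$.
- A node of $X_{j+1}^\sigma$ waits for $\nu+4q\lambda^\sigma$.
- A node in either gadget of level $j$ waits for $q\lambda^++q\lambda^-$ from the other gadget, and for the eligible copies of the last round.
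- Every other node waits for the copies from the gadget of level $j$ that was not chosen, and for the eligible copies of the last round.

Thus the runs are $(j+1)$-uniform on $\mathcal G_j$. If Step 3 was busy, end the stage.

*Step 4.* Otherwise, all copies still waiting in $A_j$ and $A'_j$ are addressed to $U_j$. Each node there waits for one of the three multisets
$$\nu+q\lambda^++q\lambda^-,\qquad \nu+2q\lambda^+,\qquad \nu+2q\lambda^-. \tag{1}$$
All nodes of $U_j$, in all graphs of $\mathcal F$, are in the same state. We claim that some multiset in (1), delivered in one round, makes a node in that state emit.

If not, one more round ends the runs on both $A_j$ and $A'_j$, with $r$ in the same state in both. This contradicts Lemma 4.2.

On $\mathcal G_{j+1}$, every node of $U_{j+1}$ is waiting for $\nu+2q\lambda^++2q\lambda^-$, which contains each multiset in (1). In one round, deliver to all these nodes the multiset that makes them emit, and deliver nothing else. This costs at least $|U_{j+1}|\ge4qK$ messages. By (N1) for $j+1$, the runs remain $(j+1)$-uniform on $\mathcal G_{j+1}$. This ends the stage.

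There are $\lfloor K/2\rfloor$ stages. After the last one, deliver all waiting copies in every round.

It remains to check the delays. Every delay is at least $1$. The first round of each flush delivers everything that is waiting, and rounds that deliver everything are at most $2K+2K+1$ time units apart. All delays therefore lie in $[1,4K+1]$. This includes the two runs used for the contradiction in Step 4. ∎

**Corollary 4.4.** *In the ratio-$\rho$ model, simulating $L$ layers costs $\Omega(n\min\{L,\rho\})$, even on graphs with a virtual node. For $\rho\ge L$, the optimal cost is $\Theta(nL)$.*

*Proof.* Let $K=\lfloor\min\{L-1,(\rho-1)/4,(n-1)/16\}\rfloor$. If $K\ge2$, apply Theorem 4.1 with $q=\lfloor(n-1)/(16K)\rfloor$. Otherwise $\min\{L,\rho\}$ is bounded, and Lemma 3.2 applies. The upper bound is Lemma 3.1. ∎

Every message in the hard run reaches $\Omega(n)$ nodes. For $\rho\ge L=n$, the update function is therefore evaluated $\Omega(n^3)$ times. With identifiers, three messages per node would be enough for $r$ to learn and announce the same graphs.

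### 4.2 AMP with bounded delays can stay silent

When delays are bounded, a virtual node can wait out a question and learn from the missing answers. We want only nodes in small parts of a color class to answer. The virtual node does not know the sizes of the parts, but it knows the *mean* number of neighbors of each color. Markov's inequality turns this mean into a question that at most two thirds of the nodes answer.

**Theorem 4.5.** *On graphs with a virtual node, in the ratio-$\rho$ model with $\rho<\infty$, $L$ layers can be simulated at cost $O(\rho\,n\log n\log 2L)$. If there is also a marked node, the cost is $O(n\log n+\rho L\log n)$.*

*Proof.* We first build a timer, then simulate one layer, and finally count the messages.

*Polls.* In a *poll*, $r$ emits an instruction, and every other node reacts with at most one *answer*. All answers reach all their receivers within time $2\rho$.

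To measure this time, the instruction names a *timer set* $Z$ whose size $r$ knows. Each node of $Z$ acknowledges the instruction, in the same message as its answer if it has one. On the last acknowledgment, $r$ emits a tick, which $Z$ acknowledges again, and so on. Each exchange takes at least two time units. After $\lceil\rho\rceil+1$ exchanges all answers have arrived, and $r$ uses the last acknowledgment to start the next poll. Counting round trips in this way is standard when the delay ratio is bounded [19].

Messages carry the number of their poll. Apart from the answers, a poll costs $O(\rho|Z|)$ messages.

*Invariant.* Let $P_t$ be the partition of the nodes other than $r$ by $c_t$. For $D\in P_t$, let $x_v(D)$ be the number of neighbors of $v$ in $D$. Before step $t$, we maintain that

- each $v\ne r$ knows $c_t(v)$ and the vector $x_v$, indexed by colors;
- $r$ knows $c_t(r)$, the color and size of each class, and all sums $e(C,D)=\sum_{v\in C}x_v(D)$ for $C,D\in P_t$.

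Two polls establish this for $t=0$. All nodes first answer with their features, and then with their features and vectors.

*Finding the new classes.* For each $C\in P_t$, let $C^*$ be the set of its nodes that have not yet answered in this step. For each pair $C,D$, node $r$ keeps a closed interval $I(C,D)$ that contains $x_v(D)$ for all $v\in C^*$. Initially this interval is $[0,n]$.

Node $r$ repeats the following $\lfloor\log_{4/3}n\rfloor+1$ times.

1. For all $C,D$ with $C^*\neq\emptyset$, it computes the mean of $x_v(D)$ over $C^*$ from $|C|$, $e(C,D)$ and the earlier answers.
2. If the mean is at most the midpoint of $I(C,D)$, it removes the top quarter of the interval. Otherwise it removes the bottom quarter.
3. It announces the intervals in a poll. A node $v\in C^*$ answers with $(c_t(v),x_v)$ if $x_v(D)\notin I(C,D)$ for some $D$.

At the end, if $C^*$ is nonempty, all its intervals are shorter than $1$. Its nodes then share one integer vector, which equals the known mean. The color $c_{t+1}(v)$ encodes exactly $c_t(v)$, $x_v$ and $c_t(r)$. So $r$ now knows all colors and class sizes of $P_{t+1}$. Each new class either answered as a whole or is one of the sets $C^*$.

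*Restoring the invariant.* In one more poll, $r$ announces $c_t(r)$ and the new color of each nonempty $C^*$. Every node can now compute its own new color. It has overheard its neighbors that answered, and all its other neighbors in $D$ belong to $D^*$. So it can also compute its new vector.

The nodes that answered earlier in this step answer once more, with their new color and vector. This gives $r$ the sum $e(C',D')$ whenever the new class $C'$ answered, and by symmetry whenever $D'$ did. Among the pairs of parts of $C$ and $D$, only $e(C^*,D^*)$ can be missing. It follows from $e(C,D)$ by subtraction. Finally, $r$ computes $c_{t+1}(r)$ from the old class sizes.

*Counting answers.* Suppose values lie in $[a,b]$ and have mean at most $(a+b)/2$. By Markov's inequality, at most two thirds of them exceed $a+\frac34(b-a)$. The other case is symmetric.

If $v$ answers because of coordinate $D$, its whole new class lies in the removed quarter of $I(C,D)$. That class therefore has at most $\frac23|C|$ nodes. Hence each node answers in at most $\log_{3/2}n$ steps, twice in each. There are $O(n\log n)$ answers in total.

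*Counting timer messages.* We stop after $L$ steps, or as soon as $P_{t+1}=P_t$. In the latter case the partition is stable. Node $r$ then announces its own color and the color, size and vector of every class, and each node computes its later colors locally.

Thus $|P_t|\ge t+1$ in every step $t$ that is executed. Use all nodes other than $r$ as the timer set in the two initial polls, and a smallest class of $P_t$ in step $t$. The timer cost is
$$O(\rho n)+\sum_{t=0}^{L-1}O(\log n)\cdot O\!\left(\frac{\rho n}{t+1}\right)=O(\rho\,n\log n\log 2L).$$
If there is a marked node, use it as the timer set throughout. The timer cost is then $O(\rho L\log n)$. ∎

### 4.3 AMP with constant delays pays a logarithm

Constant delays remove the doubt exploited in Theorem 4.1. A different obstacle remains. Further progress may depend on one pair of color classes, and the program cannot know which pair before it speaks. The adversary chooses the pair that speaks last.

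**Theorem 4.6.** *With constant delays, simulating $L$ layers costs $\Omega(n\min\{L,\log n\})$, even on graphs with a virtual and a marked node.*

The proof is in Appendix A. Constant delays are allowed in every ratio-$\rho$ model. Combining Theorem 4.6 with Lemma 3.1, Corollary 4.4 and Theorem 4.5 gives the middle rows of Table 1.

**Corollary 4.7.** *On graphs with a virtual node, the optimal cost in the ratio-$\rho$ model is*
$$\Omega\big(n\min\{L,\rho+\log n\}\big)\quad\text{and}\quad O\big(n\min\{L,\rho\log^2n\}\big).$$
*With constant delays and an additional marked node, it is $\Theta(n\min\{L,\log n\})$.*

### 4.4 AMP with random delays needs only a linear budget

Faber and Wattenhofer observed that races between messages can create identifiers. The protocol in [8] takes $O(k\,6^k)$ time on a star with $k$ leaves. We use a race that names all leaves at once. The center sends $k$ numbered messages, and each leaf identifies itself by the order in which they arrive. As usual in randomized symmetry breaking [13], a collision leads to a new attempt.

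A *race* between a node $p$ and $d\ge1$ of its neighbors works as follows.

1. Node $p$ emits a start message containing $d$, and each participant replies.
2. On the $i$-th reply, $p$ emits the number $i$.
3. On receiving the last of the $d$ numbers, each participant emits the order in which they arrived.

A participant stores any numbers that overtake the start message. The race uses $3d+1$ messages and constant time. It *succeeds* if the $d$ orders are distinct.

**Lemma 4.8.** *There is an absolute constant $\gamma>0$ such that every race in the random model succeeds with probability at least $\gamma$.*

The proof is in Appendix B. It follows that a star can be named in constant expected time.

**Theorem 4.9.** *In the random model, every node can learn the whole graph and its own position in it with $O(n)$ expected messages. The optimal cost of simulating $L$ layers is therefore $\Theta(n)$ for every $L$.*

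*Proof.* A token performs a depth-first traversal. It carries the next unused name and the part of the graph collected so far. Each node announces its name once, when it gets it. Node $r$ starts with the token and name $0$, which it announces in its first message. Other messages are tagged with the name of the token holder and the number of the attempt.

When a node $p$ first holds the token, it does the following.

1. Unless it has already heard $\deg(p)$ names, it asks its unnamed neighbors to reply. It waits until the replies and the announced names together number $\deg(p)$. Let $d_p$ be the number of replies, or $0$ if it did not ask.
2. If $d_p>0$, it races these neighbors until a race succeeds. It then emits a table that assigns a fresh name to each reported order, and waits for the $d_p$ announcements.
3. It passes the token to each newly named neighbor in turn, addressing it by name and waiting for the token to return.
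4. It adds its feature and the names of its neighbors to the token. If $p\ne r$, it returns the token to the node that named it.

Each emission is triggered by a receipt, either of a request or of the last awaited message. No naming is in progress when the token moves. Hence, in the first step, every neighbor contributes either a name or a reply, and never both. Named nodes ignore requests to reply or race, so late copies do no harm.

By connectivity, every node is named. The token then returns to $r$ with the whole graph. Node $r$ emits the graph, and every other node forwards it once.

By Lemma 4.8, the steps of $p$ cause $O(1+d_p)$ expected messages. Every node other than $r$ is named exactly once, so $\sum_p d_p\le n-1$. The matching lower bound is Lemma 3.2. ∎

## 5 Conclusion and Impact Statement

Whether silence helps AMP to simulate a GNN depends on the delays. Under arbitrary delays, it saves at most a constant factor in the worst case. With a virtual node and delay ratio $\rho$, the cost per node is $\min\{L,\rho\}$ up to logarithmic factors. With random delays, the cost per node is constant.

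Two gaps remain. The general bounds in Corollary 4.7 differ by a factor $O(\log^2n)$. Also, Theorem 4.5 needs a virtual node. On general graphs with constant delays and $L=n$, we only know that the cost lies between $\Omega(n\log n)$ and $O(n^2)$.

**Impact Statement.** The lower bounds apply to every deterministic AMP architecture in the model of Section 3, whatever its width or training. In particular, under constant or adversarial delays, a budget of $O(n)$ messages per run cannot cover GNNs of all depths. The upper bounds use long messages and hand-designed update functions. We do not claim that small networks will learn them.

## References

[1] A. Aamand, J. Y. Chen, P. Indyk, S. Narayanan, R. Rubinfeld, N. Schiefer, S. Silwal, T. Wagner. Exponentially improving the complexity of simulating the Weisfeiler-Lehman test with graph neural networks. NeurIPS, 2022.

[2] D. Angluin. Local and global properties in networks of processors. STOC, 1980.

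[3] H. Attiya, M. Snir, M. K. Warmuth. Computing on an anonymous ring. *Journal of the ACM* 35(4), 1988.

[4] B. Awerbuch. Complexity of network synchronization. *Journal of the ACM* 32(4), 1985.

[5] B. Awerbuch, D. Peleg. Network synchronization with polylogarithmic overhead. FOCS, 1990.

[6] C. Berkholz, P. Bonsma, M. Grohe. Tight lower and upper bounds for the complexity of canonical colour refinement. ESA, 2013. arXiv:1509.08251.

[7] J. Busch, J. Pi, T. Seidl. PushNet: Efficient and adaptive neural message passing. arXiv:2003.02228, 2020.

[8] L. Faber, R. Wattenhofer. Asynchronous neural networks for learning in graphs. arXiv:2205.12245, 2022.

[9] L. Faber, R. Wattenhofer. GwAC: GNNs with asynchronous communication. Learning on Graphs Conference, PMLR 231, 2024.

[10] B. Finkelshtein, X. Huang, M. Bronstein, İ. İ. Ceylan. Cooperative graph neural networks. arXiv:2310.01267, 2023.

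[11] L. Hella, M. Järvisalo, A. Kuusisto, J. Laurinharju, T. Lempiäinen, K. Luosto, J. Suomela, J. Virtema. Weak models of distributed computing, with connections to modal logic. arXiv:1205.2051, 2012.

[12] J. Hopcroft. An $n\log n$ algorithm for minimizing states in a finite automaton. In *Theory of Machines and Computations*, 1971.

[13] A. Itai, M. Rodeh. Symmetry breaking in distributed networks. *Information and Computation* 88(1), 1990.

[14] A. Loukas. What graph neural networks cannot learn: depth vs width. ICLR, 2020.

[15] J. Mathys, F. Grötschla, K. V. Nadimpalli, R. Wattenhofer. Flood and Echo Net: Algorithmically aligned GNNs that generalize. arXiv:2310.06970, 2023.

[16] C. Morris, M. Ritzert, M. Fey, W. L. Hamilton, J. E. Lenssen, G. Rattan, M. Grohe. Weisfeiler and Leman go neural: Higher-order graph neural networks. AAAI, 2019.

[17] R. Paige, R. E. Tarjan. Three partition refinement algorithms. *SIAM Journal on Computing* 16(6), 1987.

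[18] E. Rosenbluth, M. Grohe. Repetition makes perfect: Recurrent graph neural networks match message-passing limit. arXiv:2505.00291, 2025.

[19] J. Widder, U. Schmid. The Theta-Model: achieving synchrony without clocks. *Distributed Computing* 22(1), 2009.

[20] K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? ICLR, 2019.

## A Proof of Theorem 4.6

**The graphs.** Fix $k\ge2$. The nodes are the virtual node $r$, the strings in $X=\{0,1\}^k$, pairs $a_i^0,a_i^1$ for $1\le i\le k$, and pairs $b_i^0,b_i^1$ for $1\le i<k$. This gives $2^k+4k-1$ nodes.

A node's feature says whether it is $r$, a string, or a member of a particular pair. In addition, $a_1^0$ is the marked node, so its feature differs from that of $a_1^1$. For a string $u$, let $X_u$ be the set of strings in $X$ with prefix $u$.

Let $p_1,\dots,p_s$ be strings with $|p_i|=i-1$ and $s<k$. Besides the edges at $r$, the graph $H(p_1,\dots,p_s)$ has the following edges:

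- each $x\in X$ is adjacent to $a_i^{x_i}$ for all $i\le k$;
- $b_i^\sigma$ is adjacent to $a_{i+1}^\sigma$ for all $i<k$ and $\sigma\in\{0,1\}$;
- for each $i<k$, the string $x$ is adjacent to $b_i^{x_i}$ if $i\le s$ and $x\in X_{p_i}$, and to $b_i^{x_{i+1}}$ otherwise.

**Colors.** We claim that $c_{3i-1}$ separates $b_i^0$ from $b_i^1$ for every $i\le s$.

Suppose $c_{3i-3}$ separates the two nodes in each of the pairs $a_1,\dots,a_i$, which holds for $i=1$. Then $c_{3i-2}$ separates any two strings that differ in their first $i$ bits. Node $b_i^0$ has neighbors in $X_{p_i0}$, and $b_i^1$ has none. So $c_{3i-1}$ separates these two nodes, and $c_{3i}$ separates $a_{i+1}^0$ from $a_{i+1}^1$. The claim follows by induction.

**The adversary.** Fix a correct program of finite cost, so that all its runs end. Let $S=\min\{k-1,\lfloor(L+1)/3\rfloor\}$. We choose strings $p_1,\dots,p_S$ and times $0=t_0<t_1<\dots<t_S$.

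Suppose $p_1,\dots,p_{\ell-1}$ have been chosen, and let $H_\ell=H(p_1,\dots,p_{\ell-1})$. Let $\Pi_\ell$ be the partition into

- the sets $X_u$ with $|u|=\ell$,
- the single nodes $r$, $a_i^\sigma$ for $i\le\ell$, and $b_i^\sigma$ for $i<\ell$, and
- the remaining pairs.

In $H_\ell$, the first $\ell$ bits of a string determine its edges to the single nodes. Every string has one neighbor in each remaining pair. Each member of such a pair is adjacent to half of every $X_u$. So nodes in one class of $\Pi_\ell$ have equal features and equally many neighbors in every class. By induction on time, they act alike throughout the run on $H_\ell$.

For a string $p$ of length $\ell-1$, let $t(p)$ be the first time in this run at which nodes of $X_{p0}$ and of $X_{p1}$ emit different multisets of messages. Set $t(p)=\infty$ if there is no such time. We claim:

> **(∗)** The run on any graph $H(p_1,\dots,p_{\ell-1},p,\dots)$ has the same states and emissions as the run on $H_\ell$, up to and including time $t(p)$.

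To see this, compare the neighbor counts into the classes of $\Pi_\ell$. A string $p_i$ with $i>\ell$ changes none of them, because $b_i^\sigma$ is still adjacent to half of every $X_u$. The string $p$ changes only the counts of $b_\ell^\sigma$, which is now adjacent to all of $X_{p\sigma}$ instead of half of $X_{p0}$ and half of $X_{p1}$. This has no effect as long as these two sets emit equal multisets. Induction on time proves (∗).

If $t(p)$ were infinite, $b_\ell^0$ and $b_\ell^1$ would give equal outputs on $H(p_1,\dots,p_{\ell-1},p)$. But their colors $c_L$ differ, since $3\ell-1\le L$. So every $t(p)$ is finite. Choose $p_\ell$ to maximize $t(p)$, and put $t_\ell=t(p_\ell)$.

Every $t(p)$ also exceeds $t_{\ell-1}$. For $\ell=1$, this holds because only $r$ acts at time $0$. For $\ell>1$, apply (∗) to the previous choice. Up to time $t_{\ell-1}$, nodes in one class of $\Pi_{\ell-1}$ act alike on $H_\ell$, and $X_p$ is such a class.

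**Counting.** Consider the final graph $H(p_1,\dots,p_S)$. By (∗), its run agrees with the run on $H_\ell$ up to time $t_\ell$. For each $p$ of length $\ell-1$, all of $X_{p0}$ or all of $X_{p1}$ emits at time $t(p)\in(t_{\ell-1},t_\ell]$. Each of these $S$ disjoint time intervals thus contains at least $2^{k-1}$ messages.

Choose the largest $k$ with $2^k+4k-1\le n$. The total $2^{k-1}S$ is then $\Omega(n\min\{L,\log n\})$. The remaining cases, $L=1$ and bounded $n$, follow from Lemma 3.2. ∎

## B Proof of Lemma 4.8

Let the race start at time $0$. Node $p$ emits the numbers at times $\tau_1\le\dots\le\tau_d$ in $[0,2]$. These times depend only on the delays of the start message and the replies. Condition on them. The delays of the copies of the numbers are still independent and uniform.

Divide $[0,2]$ into four intervals of length $1/2$, and pair up numbers emitted in the same interval. This gives at least $(d-4)/2$ disjoint pairs.

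Consider a pair emitted $\delta\le1/2$ apart. At a given participant, the later number overtakes the earlier one with probability $(1-\delta)^2/2\in[1/8,1/2]$. These events are independent across pairs and participants. Two participants therefore see a given pair in the same order with probability at most
$$(1/8)^2+(7/8)^2=25/32.$$
By a union bound, the race fails with probability at most
$$\binom d2\left(\frac{25}{32}\right)^{(d-4)/2}.$$
This is at most $1/2$ for all $d$ above some absolute constant $d_0$.

Now fix $d\le d_0$. With positive probability, all times $\tau_i$ lie in $[0,1/2]$. Given such times, each of the $d!\ge d$ arrival orders has positive probability, independently at each participant. So the race succeeds with a positive probability that depends only on $d$. Let $\gamma$ be the minimum of $1/2$ and these finitely many probabilities. ∎
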